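# A Direct Proof of the Viability Conditions for Hybrid Systems with Continuous-time Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heemels, Postoyan, Bernard, Scheres and Sanfelice gave four trajectory-independent conditions under which a hybrid system can flow in response to a prescribed continuous-time input. The setting is a closed flow set that contains the initial state–input pair, and on which the flow map is outer semicontinuous and locally bounded with nonempty convex values. The original proofs invoke viability theorems for differential inclusions. We obtain all four conditions from one fixed-step Euler scheme, which combines classical proximal aiming with a rounding of the input. No viability, existence or measurable selection theorem is used. We also give short proofs of the accompanying results on nontrivial and maximal solutions. One of the latter needs an additional hypothesis, as we show by an example.

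## 1 Introduction

Noise and disturbances usually act on a hybrid system as functions of ordinary time, and they cannot be chosen to suit the solution. One therefore needs to know whether a solution exists for a given initial state and a given input. For hybrid inclusions without inputs, this question is treated in [2]. With inputs, the literature considers

1. inputs defined on hybrid time domains [3–5]; or
2. inputs prescribed on $\mathbb R_{\ge0}$, as in the work of Heemels, Postoyan, Bernard, Scheres and Sanfelice [1].

We are concerned with the second setting. In [1, Proposition 3.1], existence of a nontrivial solution is reduced to the possibility of either jumping or flowing. The substantial problem is to decide from the data whether flow is possible. Four sufficient conditions are given in [1, Propositions 5.1–5.4], which that paper identifies as its main new contribution. We collect them in Theorem 4.1.

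The proofs in [1] have several layers. For inputs that are absolutely continuous, or have an absolutely continuous part, the inclusion is first modified on the boundary of a neighborhood, so that a local tangency condition becomes global. Measurability and semicontinuity of the modified map are then verified. Finally, a viability theorem of Cârjă and Monteiro Marques [6] is applied. That work in turn uses Aumann integral means and a result of Guseinov, Subbotin and Ushakov. Continuous inputs are handled by a separate viability theorem [2, Lemma 5.26]. Other measurable viability results address moving constraints [7]. Recent infinite-dimensional versions construct approximate solutions using Zorn's lemma [8] or the Scorza-Dragoni property [9].

Our aim is a proof that needs none of this machinery. Time enters the flow only through a signal inserted into a map with closed graph. We may therefore round this signal to finitely many values and choose one tangent velocity for each, which settles measurability. We then follow the velocities chosen at a nearest point of the constraint set. A step of length $h$ increases the squared distance to that set by $O(h^2)$, and the nearest points stay close to the initial point, so the inclusion never has to be modified. The limit is identified using the Arzelà–Ascoli theorem, Fatou's lemma, Lebesgue differentiation and separation of convex sets.

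The nearest-point construction and its quadratic estimate are classical. They constitute the proximal aiming method of Clarke, Ledyaev, Stern and Wolenski [11], [12, Chapter 4], which goes back to Krasovskii and Subbotin [10] and is the closest antecedent of our proof; see [13] for later proximal invariance criteria. The passage to the limit is a form of the standard convergence argument for differential inclusions [14], and the state augmentations in Section 4.2 come from [1]. Our contribution is to combine these ideas with the rounding step into one short argument, which replaces both the reductions in [1] and the viability theorems they call upon.

Two points about the statements in [1] should be noted. First, Propositions 5.1–5.3 there tacitly assume that the initial state–input pair lies in the flow set. This is necessary for their conclusion, and we state it explicitly. Second, the classification of maximal e-solutions in [1, Proposition 3.3(i)] needs an extra hypothesis, see Example 3.1. The proof of Theorem 4.1 is independent of Section 3.

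**Notation.** The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$. The tangent cone $T_K(y)$ consists of all limits of $(y_i-y)/\tau_i$ with $y_i\in K$, $y_i\to y$ and $\tau_i\downarrow0$. We write $A^c$ for the complement of $A$, and $\Pi_x(A,W):=\{\xi:(\xi,\omega)\in A\text{ for some }\omega\in W\}$. The set $\mathcal L_W$ consists of the Lebesgue measurable, locally essentially bounded functions $w:\mathbb R_{\ge0}\to W$, and $S_aw:=w(a+\cdot)$. The subset $\mathcal{PC}_W$ consists of those that are right-continuous, have left limits, and have finitely many discontinuities in each bounded interval. AC stands for absolutely continuous.

## 2 Solution concepts

### 2.1 Class of systems and preliminaries

As in [1], the system $\mathcal H=(C,F,D,G,W)$ is

$$
\begin{cases}
\dot x\in F(x,w), & (x,w)\in C,\\
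x^+\in G(x,w), & (x,w)\in D,
\end{cases}
$$

where $W\subseteq\mathbb R^{n_w}$, $C,D\subseteq\mathbb R^{n_x}\times W$ and $F,G:\mathbb R^{n_x}\times W\rightrightarrows\mathbb R^{n_x}$.

**Standing Assumption 1.** Both $C$ and $W$ are closed.

In Section 3 we also use the usual convention, implicit in [1], that $G$ has nonempty values on $D$.

A *hybrid time domain* is a set $E\subseteq\mathbb R_{\ge0}\times\mathbb N$ such that, for each $(T,J)\in E$, its intersection with $[0,T]\times\{0,\dots,J\}$ has the form $\bigcup_{j=0}^{J}[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le\dots\le t_{J+1}$. A *hybrid arc* is a function $\phi$ on such a domain for which $\phi(\cdot,j)$ is locally AC on each interval $I^j:=\{t:(t,j)\in\operatorname{dom}\phi\}$.

### 2.2 Definitions

The following notions are those of [1].

**Definition 1.** A hybrid arc $\phi$ is an *e-solution* for the input $w\in\mathcal L_W$ if it has two properties.

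- For each $j$, the inclusion $\dot\phi(t,j)\in F(\phi(t,j),w(t))$ holds almost everywhere on $I^j$, and the constraint $(\phi(t,j),w(t))\in C$ holds everywhere on $\operatorname{int}I^j$.
- Whenever $(t,j)$ and $(t,j+1)$ lie in $\operatorname{dom}\phi$, we have $(\phi(t,j),w(t))\in D$ and $\phi(t,j+1)\in G(\phi(t,j),w(t))$.

For an *ae-solution*, the flow constraint is required only almost everywhere. A solution is *nontrivial* if its domain has more than one point, *complete* if its domain is unbounded, and *maximal* if it has no proper extension of the same type for the same input.

**Definition 2.** The condition VC-e$(\xi,w)$ means that, for some $\theta>0$, there is an AC function $z:[0,\theta]\to\mathbb R^{n_x}$ with $z(0)=\xi$, $\dot z(t)\in F(z(t),w(t))$ almost everywhere, and $(z(t),w(t))\in C$ for all $t\in(0,\theta)$. In VC-ae$(\xi,w)$, the last requirement is imposed almost everywhere. With sets in place of $\xi$ and $w$, the condition is required for all their elements.

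## 3 Existence and completeness of solutions

This section records how the conditions of Definition 2 govern hybrid solutions. The arguments unwind the definitions and are essentially those of [1], apart from the correction discussed in Example 3.1.

### 3.1 Existence of nontrivial solutions

**Proposition 3.1** ([1, Proposition 3.1])**.**

(i) *A nontrivial e-solution from $\xi$ for $w\in\mathcal L_W$ exists if and only if $(\xi,w(0))\in D$ or VC-e$(\xi,w)$ holds.*

(ii) *Given $\Xi_0\subseteq\mathbb R^{n_x}$, such a solution exists for every $\xi\in\Xi_0$ and $w\in\mathcal L_W$ if and only if VC-e$(\Xi_0\cap\Pi_x(D^c,W),\mathcal L_W)$ holds.*

*Both statements also hold with "ae" in place of "e".*

*Proof.* A hybrid time domain has more than one point exactly when it contains $(0,1)$ or some $[0,\theta]\times\{0\}$ with $\theta>0$. These are the two alternatives in (i). For (ii), if $\xi\notin\Pi_x(D^c,W)$, then every input allows a jump. Otherwise, any input can be changed at $t=0$ so as to forbid the jump, and this change affects neither VC-e nor VC-ae. Now apply (i). ∎

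### 3.2 Properties of maximal solutions

If $\operatorname{dom}\phi$ is bounded, let $J$ be its largest jump index and let $T:=\sup I^J$. Consider the following properties, of which the last three presuppose a bounded domain:

- (a) $\phi$ is complete;
- (b) $T\notin I^J$, and $\phi(\cdot,J)$ has no AC extension to $\overline{I^J}$;
- (c) $I^J=\{T\}$, $(\phi(T,J),w(T))\notin D$, and $\phi(T,J)\notin C_0:=\Pi_x(C,W)$;
- (c′) $T\in I^J$ and $(\phi(T,J),w(T))\notin C\cup D$.

**Proposition 3.2** (cf. [1, Propositions 3.3 and 4.1])**.**

(i) *Let $w\in\mathcal L_W$. Suppose that VC-ae$(\xi,S_aw)$ holds whenever $a\ge0$, $\xi\in C_0$ and $(\xi,w(a))\notin D$. Then each maximal ae-solution for $w$ has exactly one of the properties* (a), (b), (c)*. The same holds for e-solutions if all these pairs $(a,\xi)$ satisfy both VC-e$(\xi,S_aw)$ and $(\xi,w(a))\in C$.*

(ii) *If VC-e$(C_0\cap\Pi_x(D^c,W),\mathcal L_W)$ holds, then the conclusion of* (i) *holds for e-solutions and every $w\in\mathcal L_W$. The same is true with "ae" in place of "e".*

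(iii) *For inputs in $\mathcal{PC}_W$, e-solutions and ae-solutions coincide. Suppose that VC-e$(\xi,\bar w)$ holds whenever $\bar w\in\mathcal{PC}_W$ and $(\xi,\bar w(0))\in C\setminus D$. Then each maximal solution for $w\in\mathcal{PC}_W$ has exactly one of the properties* (a), (b), (c′).

*Proof.* In each list, the alternatives exclude one another. Let $\phi$ be maximal with bounded domain. If $T\notin I^J$, an AC extension would be a longer solution, so (b) holds. Otherwise put $\xi:=\phi(T,J)$. Maximality gives $(\xi,w(T))\notin D$.

In (i), $\xi\in C_0$ would allow us to append a flow, so $\xi\notin C_0$. If $I^J$ had nonempty interior, we could choose $t_l\uparrow T$ with $(\phi(t_l,J),w(t_l))\in C$ and $w(t_l)$ bounded. A cluster point would give $\xi\in C_0$. Hence (c) holds.

The hypothesis of (ii) implies that of (i). To see this, apply it to $S_aw$ and to the constant input $w(a)$. Since $C$ is closed, the constant input gives the required membership in $C$ as $t\downarrow0$.

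For (iii), a right-continuous function that lies in a closed set almost everywhere on an interval does so everywhere, except possibly at the right endpoint. Thus the two solution concepts agree. If $(\xi,w(T))\in C$, the hypothesis with $\bar w=S_Tw$ would allow us to append a flow. Hence (c′) holds. ∎

**Example 3.1.** The requirement $(\xi,w(a))\in C$ is absent from [1, Proposition 3.3(i)], but it cannot simply be omitted. Take $W=\{0,1\}$, $C=\mathbb R\times\{0\}$, $D=\emptyset$ and $F\equiv\{0\}$. Let $w(1)=1$ and $w(t)=0$ otherwise. Each $S_aw$ vanishes on some interval $(0,\theta)$, so VC-e$(\xi,S_aw)$ always holds. A constant e-solution on $[0,1]\times\{0\}$ is maximal, because any extension would have $t=1$ in the interior of a flow interval. It has none of the properties (a), (b), (c).

## 4 Trajectory-independent viability conditions

We now turn to the main result, under the regularity hypothesis of [1, Assumption 5.1].

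**Assumption 4.1.** Relative to $C$, the map $F$ is outer semicontinuous and locally bounded. Its values on $C$ are nonempty and convex.

In particular, the restriction of $F$ to any compact subset of $C$ has compact graph.

**Theorem 4.1** ([1, Propositions 5.1–5.4])**.** *Let Assumption 4.1 hold, let $w\in\mathcal L_W$ and $(\xi,w(0))\in C$, and let $\varepsilon>0$. Each of the following conditions implies VC-e$(\xi,w)$, and hence also VC-ae$(\xi,w)$ and the existence of a nontrivial e-solution from $\xi$.*

(i) **[absolutely continuous input]** *The input is AC on $[0,\varepsilon]$ with essentially bounded derivative. There is a neighborhood $U$ of $(\xi,w(0))$ such that, for each $(\zeta,\omega)\in C\cap U$ and almost all $\tau\in[0,\varepsilon)$,*

$$
\big(F(\zeta,\omega)\times\{\dot w(\tau)\}\big)\cap T_C(\zeta,\omega)\ne\emptyset .
$$

(ii) **[continuous input]** *The input is continuous on $[0,\varepsilon)$. With $\mathcal K_w:=\{(\tau,\zeta):\tau\ge0,\ (\zeta,w(\tau))\in C\}$, there is a neighborhood $U$ of $\xi$ such that, for all $(\tau,\zeta)\in\mathcal K_w\cap([0,\varepsilon)\times U)$,*

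$$
\big(\{1\}\times F(\zeta,w(\tau))\big)\cap T_{\mathcal K_w}(\tau,\zeta)\ne\emptyset .
$$

(iii) **[measurable part not affecting $C$]** *We have $w=(w_1,w_2)$ and $C=C_1\times\mathbb R^{n_{w_2}}$, where $w_1$ is AC on $[0,\varepsilon]$ with essentially bounded derivative. There is a neighborhood $U$ of $(\xi,w_1(0))$ such that, for each $(\zeta,\omega_1)\in C_1\cap U$ and almost all $\tau\in[0,\varepsilon)$,*

$$
\big(F(\zeta,\omega_1,w_2(\tau))\times\{\dot w_1(\tau)\}\big)\cap T_{C_1}(\zeta,\omega_1)\ne\emptyset .
$$

(iv) **[measurable input affecting $C$]** *We have $\mathbb B(\xi,\delta)\times W\subseteq C$ for some $\delta>0$.*

*In* (i) *and* (iii)*, the exceptional set of times may depend on the point.*

### 4.1 A local viability lemma

All four cases are instances of the next lemma.

**Lemma 4.2.** *Let $\chi_0\in K\subseteq\mathbb R^n$ and $r>0$ be such that $K_r:=K\cap\mathbb B(\chi_0,r)$ is closed. Let $P\subseteq\mathbb R^m$ be compact, and let $u$ be measurable on $[0,\varepsilon]$, $\varepsilon>0$, with $u(t)\in P$ almost everywhere. Let $\Phi:K_r\times P\rightrightarrows\mathbb R^n$ have convex values and compact graph $\Gamma$. Suppose that, for each $y\in K_r$,*

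$$
\Phi(y,u(t))\cap T_K(y)\ne\emptyset\quad\text{for almost all }t\in[0,\varepsilon]. \tag{1}
$$

*Choose $M>0$ such that all values of $\Phi$ lie in $\mathbb B(0,M)$, and put $\theta:=\min\{\varepsilon,r/(2M)\}$. Then there is a Lipschitz function $\chi:[0,\theta]\to K_r$ with $\chi(0)=\chi_0$ and $\dot\chi(t)\in\Phi(\chi(t),u(t))$ almost everywhere.*

*Proof.* If $y$ is a point of $K$ nearest to $x$, then

$$
\langle x-y,v\rangle\le0\quad\text{for all }v\in T_K(y). \tag{2}
$$

Indeed, for $y_i\in K$, the inequality $|x-y|\le|x-y_i|$ reads $2\langle x-y,y_i-y\rangle\le|y_i-y|^2$. Divide by $\tau_i$ and pass to the limit in the definition of $T_K(y)$.

Fix an integer $N\ge1$, and put $h:=\theta/N$ and $t_k:=kh$.

*Step 1: rounding the input.* Let $y\in K_r$. The set $\{p\in P:\Phi(y,p)\cap T_K(y)\ne\emptyset\}$ is bounded, so it is covered by balls of radius $h$ around finitely many of its own points $p_1,\dots,p_l$. Choose $v_i\in\Phi(y,p_i)\cap T_K(y)$. By (1), for almost every $t$ there is a first index $i$ with $|u(t)-p_i|\le h$, and we set $f_y(t):=v_i$. The function $f_y$ is measurable and bounded by $M$. Almost everywhere, it satisfies

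$$
f_y(t)\in T_K(y),\qquad \operatorname{dist}\big((y,u(t),f_y(t)),\Gamma\big)\le h. \tag{3}
$$

*Step 2: aiming.* Starting from $x_N(0):=\chi_0$, we construct an $M$-Lipschitz function on $[0,\theta]$. For $k=0,\dots,N-1$, choose a point $y_k$ of the compact set $K_r$ nearest to $x_N(t_k)$, and set

$$
x_N(t):=x_N(t_k)+\int_{t_k}^{t}f_{y_k}(s)\,ds,\qquad t\in[t_k,t_{k+1}].
$$

Since $|x_N(t_k)-\chi_0|\le M\theta\le r/2$, every point of $K\setminus K_r$ is farther from $x_N(t_k)$ than $\chi_0$ is. Hence $y_k$ is also a nearest point in $K$. By (2) and (3), we have $\langle x_N(t_k)-y_k,\,x_N(t)-x_N(t_k)\rangle\le0$, and therefore

$$
|x_N(t)-y_k|^2\le|x_N(t_k)-y_k|^2+M^2h^2,\qquad t\in[t_k,t_{k+1}].
$$

Now $y_0=\chi_0$ and $|x_N(t_{k+1})-y_{k+1}|\le|x_N(t_{k+1})-y_k|$. By induction, $|x_N(t)-y_k|^2\le(k+1)M^2h^2\le M^2\theta h$ on $[t_k,t_{k+1}]$. Together with (3), this gives

$$
\operatorname{dist}\big((x_N(t),u(t),\dot x_N(t)),\Gamma\big)\le h+M\sqrt{\theta h}
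\quad\text{for almost all }t\in[0,\theta]. \tag{4}
$$

*Step 3: passing to the limit.* By the Arzelà–Ascoli theorem, a subsequence of $(x_N)$ converges uniformly to an $M$-Lipschitz function $\chi$ with $\chi(0)=\chi_0$. We work along this subsequence. By (4), for almost every $t$, each cluster point $v$ of the bounded sequence $(\dot x_N(t))$ satisfies $(\chi(t),u(t),v)\in\Gamma$. For these $t$, it follows that $\chi(t)\in K_r$ and $\Phi(\chi(t),u(t))\neq\emptyset$. By continuity, $\chi(t)\in K_r$ for all $t$.

For $q\in\mathbb Q^n$ and $0\le a<b\le\theta$, Fatou's lemma gives

$$
\langle q,\chi(b)-\chi(a)\rangle=\lim_N\int_a^b\langle q,\dot x_N(t)\rangle\,dt\le\int_a^b\limsup_N\,\langle q,\dot x_N(t)\rangle\,dt .
$$

By Lebesgue differentiation and the property of cluster points just noted,

$$
\langle q,\dot\chi(t)\rangle\le\limsup_N\,\langle q,\dot x_N(t)\rangle\le\max_{v\in\Phi(\chi(t),u(t))}\langle q,v\rangle
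$$

for almost every $t$, simultaneously for all $q$ in the countable set $\mathbb Q^n$. A point outside a nonempty compact convex set is strictly separated from it by some rational $q$. Thus $\dot\chi(t)\in\Phi(\chi(t),u(t))$ almost everywhere. ∎

### 4.2 Absolutely continuous, continuous and measurable inputs

*Proof of Theorem 4.1.* We choose the data in Lemma 4.2. In each case, Assumption 4.1 shows that $\Phi$ has compact graph and convex values.

*Cases* (i) *and* (iii). Case (i) is case (iii) with $w_2$ absent. For (iii), take $K=C_1$, $\chi_0=(\xi,w_1(0))$, and $r>0$ with $\mathbb B(\chi_0,r)\subseteq U$. Let $u=(w_2,\dot w_1)$, let $P$ be a closed ball containing $u(t)$ for almost all $t\in[0,\varepsilon]$, and put

$$
\Phi\big((\zeta,\omega_1),(\omega_2,\nu)\big):=F(\zeta,\omega_1,\omega_2)\times\{\nu\}.
$$

The hypothesis gives (1), so the lemma yields $\chi=(z,\eta)$ with values in $C_1$. Since $\eta(0)=w_1(0)$ and $\dot\eta=\dot w_1$ almost everywhere, we have $\eta=w_1$.

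*Case* (ii). Take $K=\mathcal K_w$, $\chi_0=(0,\xi)$, and $r\in(0,\varepsilon)$ with $\mathbb B(\xi,r)\subseteq U$. The set $K_r$ is closed because $w$ is continuous on $[0,r]$. Let $P=\{0\}$, $u\equiv0$ and $\Phi((\tau,\zeta),0):=\{1\}\times F(\zeta,w(\tau))$. The hypothesis gives (1), and the resulting function has the form $\chi(t)=(t,z(t))\in\mathcal K_w$.

*Case* (iv). Take $K=\mathbb R^{n_x}$, $\chi_0=\xi$, $r=\delta$ and $u=w$. Let $P$ be a compact subset of $W$ containing $w(t)$ for almost all $t\in[0,\varepsilon]$, and let $\Phi=F$ on $\mathbb B(\xi,\delta)\times P\subseteq C$. Condition (1) holds because $T_K(y)=\mathbb R^{n_x}$ and $F$ has nonempty values on $C$. The lemma yields $z=\chi$ with values in $\mathbb B(\xi,\delta)$.

In every case, $z(0)=\xi$, $\dot z(t)\in F(z(t),w(t))$ almost everywhere, and $(z(t),w(t))\in C$ for all $t\in[0,\theta]$. This proves VC-e$(\xi,w)$, and $\phi(t,0):=z(t)$ is a nontrivial e-solution. ∎

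**Remark 4.1.** Lemma 4.2 concerns a fixed constraint set in finite dimensions and time dependence of the form $\Phi(y,u(t))$, with $\Phi$ of compact graph. This structure makes Step 1 possible and is all that Theorem 4.1 requires. We do not claim to reprove the results of [6–9] in their full generality.

## 5 Conclusions

Under the regularity assumptions of [1], and for an initial state–input pair in the flow set, the four trajectory-independent viability conditions of that paper follow from a single Euler scheme. Rounding the input takes the place of the theory of measurable set-valued maps. Proximal aiming provides both viability and localization, together with an explicit lower bound on the duration of flow.
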